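# Optimal Triangulations of Mixed Stochastic/Deterministic Graphical Models in Polynomial Time for Bounded Clique State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartels and Bilmes proposed to find state space optimal triangulations of networks with deterministic variables by searching over elimination orders and sets of ancestral edges. That search is exponential, and the edges it needs are not known beforehand. We replace it by an exact algorithm. For a network with $n$ variables of arbitrary cardinalities and a bound $L$ on the state space of each clique, the algorithm minimizes the total state space in time $2^{O(L^2\log^3L)}\,n^{3\log_2L+O(1)}$. This is polynomial for every fixed $L$, whatever the treewidth. The order $\log L$ of the exponent is best possible under the Exponential Time Hypothesis. When no bound is imposed, we obtain an approximation scheme whose running time is quasi-polynomial in $n$ and the optimum. If the cardinalities are powers of one integer and some triangulation has clique state spaces at most $K$, we find the exact unrestricted optimum in time $n^{O(\log 2K)}$.

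## 1 INTRODUCTION

A variable in a Bayesian network is deterministic when its parents fix its value. Such variables encode constraints, intermediate results and causal mechanisms, and exact inference can gain a great deal from them [3, 9]. In a junction tree clique that contains all of its parents, a deterministic variable can be computed instead of enumerated. A clique can therefore become cheaper as it grows.

Without determinism, minimal triangulations suffice for minimizing the total table size. Exact methods accordingly search elimination orders [15, 17] or potential maximal cliques [14]. Bodlaender and Fomin [7] give polynomial algorithms for graphs with few minimal separators and for treewidth two, when the cost of a clique at least doubles with each added vertex. Bartels and Bilmes [3, 4] showed that determinism can make every elimination order arbitrarily bad. Their main theorem [3, Theorem 10] limits the kind of extra edges that elimination needs. As they point out, it does not identify those edges until the optimal triangulation is known, and their algorithms are heuristics.

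We use their measure of cost. The network has vertex set $V$ of size $n\ge2$ and moral graph $G$. Each vertex $v$ has a cardinality $|v|\ge2$.

**Definition 1.** *For $X\subseteq V$, the set $P(X)$ of **enumerated** vertices consists of the members of $X$ that are stochastic or have a parent outside $X$. The **state space** of $X$ is $S(X)=\prod_{v\in P(X)}|v|$. The state space of a triangulation is the sum of $S$ over its maximal cliques. A triangulation is **$L$-bounded** if each maximal clique has $S\le L$, and **$L$-optimal** if it has least state space among the $L$-bounded ones.*

The bound $L\ge2$ models a limit on the size of any one table. Write $\mathrm{OPT}$ for the least state space of any triangulation. For $L\ge\mathrm{OPT}$, being $L$-optimal is the same as being optimal.

Our main result (Theorem 5) is that an $L$-optimal triangulation can be found in polynomial time for every fixed $L$. We know of no earlier algorithm with this guarantee. Section 3 gives the candidate cliques, Section 4 gives the algorithm and a matching lower bound, and Section 5 treats the problem without a bound.

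## 2 BACKGROUND

A **triangulation** of $G$ is a chordal supergraph on $V$. It is **minimal** if no proper subgraph of it is a triangulation of $G$.

**Theorem 2** [18]**.** *A non-minimal triangulation has an added edge whose removal leaves it chordal. Such an edge lies in exactly one maximal clique.*

A **decomposition** of a graph is a tree whose nodes $t$ carry vertex sets $X_t$, called **bags**. Every vertex and every edge lies in a bag, and the nodes containing any given vertex form a subtree. The **cost** is $\sum_tS(X_t)$. A junction tree of a triangulation is a decomposition. Conversely, completing the bags of a decomposition gives a triangulation whose maximal cliques are among the bags. We may therefore optimize over decompositions, with or without the bound $L$.

If a bag is contained in its parent's bag, its node can be **contracted** into the parent, which lowers the cost. A **separation** is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its **separator** is $A\cap B$. Each tree edge $st$ of a decomposition of $G$ gives a separation with separator $X_s\cap X_t$.

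Following [3], an added edge is **ancestral** if it joins a parent of a deterministic vertex $d$ to a neighbor of $d$ that is not a parent of $d$. Theorem 10 of [3] asserts that elimination with extra ancestral edges can produce an optimal triangulation.

Two results show why bounded clique cost need not make a decomposition problem easy. Adler's closure tree-width, a different measure that exploits functional dependencies, is NP-complete to recognize for a fixed width [1]. Deciding whether a decomposition can be assembled from a given list of bags is also NP-complete [11]. The latter becomes polynomial if each subtree must cover a single component of the graph minus the parent bag, as in the classical dynamic program for treewidth [2].

## 3 CANDIDATE CLIQUES VERSUS CANDIDATE EDGES

A bound on state space does not bound clique size. Let a binary root have $m$ binary deterministic children, which share one binary stochastic child. The moral graph is chordal, with treewidth $m$ and state space $2^{m+1}+2$. The complete graph has state space 4. Even so, the useful cliques can be listed in advance.

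**Definition 3.** *A set $X\subseteq V$ is a **flat** if $S(Y)>S(X)$ for all $Y\supsetneq X$. The family of flats with $S\le L$ is $\mathcal F_L$.*

The function $\log S$ is a weighted form of Hrushovski's predimension [12]. For equal cardinalities, the flats are those of a strict gammoid, and their elementary properties are known [10].

Call an added edge **inherited** if it joins a deterministic vertex $d$ to a vertex adjacent to all parents of $d$. All proofs are in the Appendix.

**Theorem 4.** *The family $\mathcal F_L$ has at most $n^{\log_2L}+1$ members and can be listed in time $n^{2\log_2L+O(1)}$. If an $L$-bounded triangulation exists, then some $L$-optimal triangulation $T$ has both of these properties:*

1. *Every maximal clique of $T$ belongs to $\mathcal F_L$.*
2. *$T$ is a minimal triangulation of $G$ together with the edges that are ancestral or inherited in $T$.*

Property 2 is a corrected form of [3, Theorem 10], and its proof adapts their edge-removal argument. The correction is necessary. The Appendix gives an eleven-vertex network on which elimination with ancestral edges alone cannot reach the optimum. (This concerns the statement printed in [3]; we have not compared the text of [4].) Property 1 gives a search space that does not depend on the unknown triangulation.

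## 4 EXACT SEARCH AND COMPLEXITY

**Theorem 5 (main theorem).** *Given any network and any integer $L\ge2$, one can find an $L$-optimal triangulation, or determine that no $L$-bounded triangulation exists, in time*
$$2^{O(L^2\log^3L)}\;n^{3\log_2L+O(1)}.$$

The difficulty is that components cannot be treated separately. Suppose a separator consists of two binary deterministic variables, and each has a single ternary parent in its own component. Adding the two parents in separate bags costs $6+6$, while adding them in one bag costs $9$. A subtree of an optimal decomposition may thus have to cover a union of components, and there can be exponentially many unions.

We show that only boundedly many components interact at any bag. Each of the others can be replaced by the price of solving it alone.

A **block** is a component $C$ of $G-X$ for some $X\in\mathcal F_L$. Let $Z_C$ be the smallest flat containing the neighborhood $N(C)$ (Lemma 11). Then $Z_C\subseteq X$, so $Z_C\in\mathcal F_L$ and $C$ is a component of $G-Z_C$.

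A **subproblem** is a pair $(Z,H)$ in which $Z\in\mathcal F_L$ and $H$ is the union of $Z$ and some components of $G-Z$. A **solution** is a decomposition of $G[H]$ with bags in $\mathcal F_L$ and root bag $Z$. In a cheapest solution, each non-root node has a vertex missing from its parent. It therefore has at most $n+1$ nodes and costs less than $\Omega=(n+2)L$.

For a block $C$, let $\phi(C)$ be the least cost of a solution of $(Z_C,Z_C\cup C)$, not counting the root. Put $\phi(C)=\Omega$ if there is no solution.

**Definition 6.** *Fix a subproblem $(Z,H)$. A **skeleton** $\Sigma$ is a decomposition of $G[W]$, for some $W\subseteq H$, with bags in $\mathcal F_L$, such that each component of $G[H]-W$ has all its neighbors in $H$ inside one bag. These components are its **leftovers**. Put $\pi(C)=\phi(C)$ if $C$ is a block properly contained in $H\setminus Z$, and $\pi(C)=\Omega$ for all other sets. Define*
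$$c(\Sigma)=\sum_tS(X_t)+\sum_{C\text{ leftover}}\pi(C),\qquad \mathrm{val}(\Sigma)=(c(\Sigma),|W|).$$
*Values are compared lexicographically. A skeleton is **best** if it has least value among those with root bag $Z$. The **footprint** of $\Sigma$ at a bag $X$ is the set of components of $G[H]-X$ that meet $W$.*

Lemmas 13 and 15 bound the footprints of a best skeleton by a number $g=O(L^2\log^2L)$. Algorithm 1 uses this bound to keep only a few skeletons for each bag. Its pruning step is Monien's method of representative families [16].

**Algorithm 1** bestSkeleton

On input $(Z,H)$, with $\phi(C)$ known for all blocks $C\subsetneq H\setminus Z$. The sets $X,Y$ range over the members of $\mathcal F_L$ contained in $H$.

1. For each $X$, let $\mathcal R_1(X)$ hold the one-node skeleton with bag $X$.
2. For $j=2,\dots,n+1$ and each $X$:
   - For all $Y$, $1\le i<j$, $\Sigma\in\mathcal R_{j-i}(X)$ and $\Sigma'\in\mathcal R_i(Y)$, make the root of $\Sigma'$ a child of the root of $\Sigma$. The result is a *candidate* if it is a skeleton whose footprint at $X$ has at most $g$ members.
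   - Start with $\mathcal R_j(X)$ empty and call keep$(\emptyset)$.
3. Return a skeleton of least value in $\bigcup_j\mathcal R_j(Z)$.

keep$(\mathcal B)$: Among the candidates whose footprint at $X$ is disjoint from $\mathcal B$, choose one of least value, and return if there is none. Add it to $\mathcal R_j(X)$. If $|\mathcal B|<g$, call keep$(\mathcal B\cup\{C\})$ for each $C$ in its footprint.

The exponent of $n$ in Theorem 5 can be improved by at most a constant factor.

**Theorem 7.** *Deciding whether a network has an $L$-bounded triangulation of at most a given state space is W[2]-hard with parameter $L$. Under the Exponential Time Hypothesis, it cannot be done in time $\psi(L)\,n^{o(\log L)}$ for any computable $\psi$. Both statements hold for cardinalities from a fixed finite set.*

## 5 OPTIMIZATION WITHOUT A CLIQUE BOUND

Theorem 5 finds the unrestricted optimum whenever some optimal triangulation is $L$-bounded. For many networks it is enough that an arbitrary triangulation has small clique state spaces.

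Call a network **doubling** if $S(Y)\ge2S(X)$ for all flats $X\subsetneq Y$. This is the analogue for flats of the growth condition in [7]. It holds whenever all cardinalities are powers of one integer, and in particular for all binary networks.

**Theorem 8.** *If a doubling network has a $K$-bounded triangulation, then every optimal triangulation is $8K^4$-bounded. One can be found in time $n^{O(\log 2K)}$, without knowledge of $K$.*

For arbitrary cardinalities, rounding gives the following.

**Theorem 9.** *For any network and $0<\varepsilon\le1$, a triangulation of state space at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $2^{(h/\varepsilon)^{O(1)}}n^{O(h)}$, where $h=2+\log_2\mathrm{OPT}$.*

## 6 CONCLUSION

Under any fixed bound on clique state space, the exponential search over ancestral edges and elimination orders can be replaced by a polynomial algorithm. Its exponent has the optimal order under the Exponential Time Hypothesis. The results are theoretical, and we report no experiments. We leave open whether the factor $2^{O(L^2\log^3L)}$ can be removed, and whether a bound like that of Theorem 8 holds for all cardinalities.

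## A APPENDIX

Write $f=\log_2S$, $\lambda=\log_2L$ and $k=\min(n,\lfloor\lambda\rfloor)$. Every $X\in\mathcal F_L$ has $|P(X)|\le k$. The lemmas hold for real cardinalities $|v|\ge2$. Running times omit factors polynomial in the length of the input numbers.

### A.1 FLATS

**Lemma 10.** *$S(X\cup Y)S(X\cap Y)\le S(X)S(Y)$, with equality if no edge joins $X\setminus Y$ to $Y\setminus X$.*

*Proof.* The family of a vertex consists of the vertex and its parents. We obtain $S(X)$ from $\prod_{v\in X}|v|$ by dividing by $|d|$ for each deterministic $d$ whose family lies in $X$. A family lies in at least as many of $X\cup Y,X\cap Y$ as of $X,Y$. The counts can differ only if it meets both $X\setminus Y$ and $Y\setminus X$. Families are cliques of $G$, which gives the case of equality. □

**Lemma 11.**

(a) *If $F$ is a flat, then $S(Y\cap F)\le S(Y)$ for all $Y$, strictly unless $Y\subseteq F$. Intersections of flats are flats.*

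(b) *Each $X$ lies in a smallest flat $\overline X$, which minimizes $S$ among the supersets of $X$.*

(c) *If the separator of a separation $(A,B)$ is a flat, then so are $A$ and $B$.*

(d) *A flat containing all parents of a deterministic vertex contains that vertex. If $X,Y$ are flats, every component of $G[Y\setminus X]$ meets $P(Y)$.*

*Proof.* (a) Use Lemma 10 and $S(Y\cup F)\ge S(F)$, which is strict unless $Y\subseteq F$. If $F,F'$ are flats and $Y\supsetneq F\cap F'$, two applications give $S(Y)>S(F\cap F')$.

(b) Take an inclusion-maximal minimizer of $S$ among the supersets of $X$. It is a flat, and by (a) it lies in every flat containing $X$.

(c) For $Y\supsetneq A$, Lemma 10 gives $S(Y)/S(A)=S(Y\cap B)/S(A\cap B)>1$.

(d) Adding a deterministic vertex whose parents are present does not raise $S$. This proves the first claim. Let $v$ be the first vertex of a component of $G[Y\setminus X]$ in a topological order. If $v\notin P(Y)$, then $v$ is deterministic and its parents lie in $Y$. By the choice of $v$ they lie in $X$. So $v\in X$, a contradiction. □

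**Lemma 12.** *Replacing every bag $X_t$ of a decomposition of $G$ by $\overline{X_t}$ gives a decomposition, and raises the state space of no bag.*

*Proof.* Let $t$ lie between $s$ and $u$ in the tree. There is a separation $(A,B)$ with separator $X_t$ such that $X_s\subseteq A$ and $X_u\subseteq B$. By Lemma 11(c), $A\cup\overline{X_t}$ and $B\cup\overline{X_t}$ are flats. They contain $\overline{X_s}$ and $\overline{X_u}$ respectively, so $\overline{X_s}\cap\overline{X_u}\subseteq\overline{X_t}$. The second claim is Lemma 11(b). □

*Proof of Theorem 4.* By Lemma 11(d) and acyclicity, a flat $X$ is recovered from $P(X)$ by repeatedly adding deterministic vertices whose parents are present. Apply this process to each of the at most $n^k+1$ sets of at most $k$ vertices, and keep the results with $S\le L$. This list contains $\mathcal F_L$. Discard each set that has a listed proper superset of no larger state space. By Lemma 11(b), exactly $\mathcal F_L$ remains.

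By Lemma 12, some $L$-optimal triangulation has property 1. Choose such a $T$ with the fewest edges, and suppose property 2 fails. Theorem 2 gives a removable edge $uv\notin G$ that is neither ancestral nor inherited and lies in a unique maximal clique $X$. As $uv$ is not ancestral, $u$ is the parent of no deterministic vertex in $X$. As it is not inherited, $u\in P(X)$. Thus $S(X-u)=S(X)/|u|\le S(X)/2$. Since $\overline{X-u}\subseteq X$, it follows that $X-u$ is a flat. The same holds for $X-v$.

Removing $uv$ replaces $X$ by at most these two maximal cliques. This preserves $L$-optimality and property 1, contrary to the choice of $T$. □

**Ancestral edges alone do not suffice.** Take a binary stochastic root $p$ and two copies of the following structure. The binary deterministic vertices $u_1,u_2$ have parent $p$. The binary stochastic vertex $v_i$ has parent $u_i$. The ternary stochastic vertex $w$ has parents $v_1,v_2$.

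For each copy, every triangulation has a maximal clique containing $v_1,v_2,w$, which costs at least 12. It also has one containing $v_1,v_2$ and a third vertex of the cycle $pu_1v_1v_2u_2$, which costs at least 8. A clique filling several of these four roles costs more than the sum of their bounds. Completing both cycles gives cost 40. So every optimal triangulation has exactly four maximal cliques, of costs $12,12,8,8$. Each clique of cost 8 must cover both edges $u_iv_i$ of its copy, and hence contains its whole cycle.

All ancestral edges are incident to $p$. In a run producing an optimal triangulation, eliminating a vertex $w$ adds nothing. Consider the first other vertex eliminated. If it is $p$, the four vertices $v_i$ become pairwise adjacent. Otherwise it stays non-adjacent to some vertex of its path $u_1v_1v_2u_2$. Neither outcome is optimal.

### A.2 THE ALGORITHM

A network has **gap** $\delta\in(0,1]$ if
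$$f(Y)-f(X)\in[\delta,1-\delta]\cup[1,\infty)\quad\text{for all }X\subsetneq Y\text{ in }\mathcal F_L.$$
Integer cardinalities give gap $1/L$. Indeed, for positive integers $a<b\le L$ we have $b/a\ge1+1/L\ge2^{1/L}$, and the same bound holds for $2a/b$ when $b<2a$.

Consider a decomposition with bags in $\mathcal F_L$, rooted at a bag $X$. A node $t$ with parent $p$ is **tight** if there is a flat $F_t$ with
$$X_t\cap X\subseteq F_t\subseteq X_t,\qquad F_t\not\subseteq X_p,\qquad S(F_t)<2S(X_t\cap X).$$
The first inclusion is proper, because $X_t\cap X\subseteq X_p$. In particular, a doubling network has no tight nodes.

**Lemma 13.** *If the gap is $\delta$ and $W$ is a flat, a rooted decomposition of $G[W]$ with bags in $\mathcal F_L$ has at most $\lambda/\delta^2$ tight nodes.*

*Proof.* Let $R$ be the union of the root bag $X$ and the sets $F_t$ of the tight nodes. For any $U\supseteq X$, we have
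$$f(U\cup F_t)-f(U)\le f(F_t)-f(F_t\cap U)\le f(F_t)-f(F_t\cap X)\le1-\delta.$$
The three steps use Lemma 10, the fact that $F_t\cap X=X_t\cap X$ is a flat, and the gap.

Choose at most $|P(R)|$ of the sets $F_t$ whose union $R'$ with $X$ contains $P(R)$. As $R'\subseteq R$, we have $P(R)\subseteq P(R')$. Also $|P(R)|\le f(R)$. Hence
$$f(R)\le f(R')\le\lambda+(1-\delta)|P(R)|\le\lambda+(1-\delta)f(R).$$
This gives $f(\overline R)\le f(R)\le\lambda/\delta$.

Since $\overline R\subseteq W$, the sets $X_t\cap\overline R$ decompose $G[\overline R]$. Adding them from the root downward, the equality in Lemma 10 gives
$$f(\overline R)=f(X)+\sum_{t\ne\text{root}}\big(f(X_t\cap\overline R)-f(X_t\cap X_p\cap\overline R)\big),$$
where $p$ is the parent of $t$. Each term compares nested members of $\mathcal F_L$ and is nonnegative. At a tight node the two sets differ, so the term is at least $\delta$. □

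Fix a subproblem $(Z,H)$. By Lemma 11(c), $H$ is a flat, and so are $V\setminus C$ and $Z_C\cup C$ for every block $C$. Let $\langle X\rangle$ denote the one-node skeleton with bag $X$.

**Lemma 14.**

(a) *A skeleton with root bag $Z$ and $c<\Omega$ covers a flat $W$ and extends to a solution of cost $c$. Hence a solution exists exactly when a best skeleton has $c<\Omega$, and this $c$ is then the least cost.*

(b) *Dividing a skeleton into two subtrees that share only a node with bag $X$ gives two skeletons with disjoint footprints at $X$. Conversely, identifying the $X$-nodes of two skeletons $\Sigma_1,\Sigma_2$ with disjoint footprints at $X$ gives a skeleton of value $\mathrm{val}(\Sigma_1)+\mathrm{val}(\Sigma_2)-\mathrm{val}(\langle X\rangle)$.*

*Proof.* (a) Each leftover $C$ is a block inside $H\setminus Z$ with $\phi(C)<\Omega$. The set $W$ is the intersection of $H$ with the flats $V\setminus C$, so it is a flat. Since $N(C)\subseteq H$, some bag contains $N(C)$ and therefore $Z_C$. Attach a cheapest solution for $C$ to that bag and contract its root. For the last claim, note that each solution is a skeleton without leftovers.

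(b) A skeleton extends to a decomposition of $G[H]$ by adding a leaf bag for each leftover together with its neighbors. Conversely, any subtree of a decomposition of $G[H]$ is a skeleton if its bags are in $\mathcal F_L$. So both parts are skeletons. In the extended tree, the nodes meeting one component of $G[H]-X$ lie in a single branch at the shared node. So the footprints are disjoint.

For the converse, $W_1\cap W_2=X$, and no edge joins $W_1\setminus X$ to $W_2\setminus X$. The joined tree therefore decomposes $G[W_1\cup W_2]$. Within a component $C$ of $G[H]-X$, its leftovers are those of the $\Sigma_i$ that meets $C$, or $C$ itself if neither does. A skeleton with bag $X$ that misses $C$ pays exactly $\pi(C)$ there. Summing over $C$ gives the formula. □

Put $\tau=\lfloor\lambda/\delta^2\rfloor$, or $\tau=0$ for a doubling network. Put $g=k(\tau+1)+1$.

**Lemma 15.** *If a solution exists, every best skeleton has a footprint of size at most $g$ at each of its bags.*

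*Proof.* Let $\Sigma$ be best, and re-root it at any bag $X$. By Lemmas 13 and 14(a), it has at most $\tau$ tight nodes. By Lemma 11(d), each bag meets at most $k$ components of $G[H]-X$. Suppose the footprint has more than $g$ members. Then some member $C$ differs from $H\setminus Z$, misses $Z$, and misses the bag of every tight node. As $C\subsetneq H\setminus Z$, it is a component of $G-X$, and $\pi(C)=\phi(C)$.

Form two copies $\Sigma',\Sigma''$ of the tree, with bags
$$X'_t=X_t\setminus C,\qquad X''_t=X_t\cap(X\cup C).$$
By Lemma 11, these are flats of state space at most $S(X_t)$. Treat each non-root node $t$, with parent $p$, as follows.

- If $X''_t\subseteq X_p$, contract $t$ in $\Sigma''$.
- Otherwise, if $X'_t\subseteq X_p$, contract $t$ in $\Sigma'$.
- Otherwise keep both copies. Here $X_t$ meets $C$, so $t$ is not tight. Both $S(X'_t)$ and $S(X''_t)$ are therefore at least $2S(X_t\cap X)$. By Lemma 10 their product is $S(X_t)S(X_t\cap X)$, so each is at most $S(X_t)/2$.

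In every case, the surviving copies of $t$ together cost at most $S(X_t)$.

Attach to $\Sigma''$ cheapest solutions for the leftovers of $\Sigma$ inside $C$, as in Lemma 14(a). This gives a decomposition of $G[X\cup C]$. Intersecting its bags with the flat $Z_C\cup C$ gives a solution of $(Z_C,Z_C\cup C)$ and raises no state space. So $\phi(C)$ is at most the non-root cost of $\Sigma''$ plus the prices of those leftovers.

The tree $\Sigma'$ is a skeleton. Its leftovers are $C$ and the old leftovers outside $C$, so $c(\Sigma')\le c(\Sigma)$. It still has a node with bag $Z$: the original root misses $C$, so it is either the new root or falls under the first case. But $\Sigma'$ covers fewer vertices than $\Sigma$. This contradicts the choice of $\Sigma$. □

**Lemma 16.** *An $L$-optimal triangulation can be found, or its absence established, with $(g+1)^{3g}n^{3k+O(1)}$ operations.*

*Proof.* We first show that Algorithm 1 returns a best skeleton whenever a solution exists.

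The procedure keep has the following property.

> $(*)$ If a candidate's footprint avoids a set $\mathcal B^*$ of at most $g$ components, then so does the footprint of a kept candidate of no greater value.

To see this, consider a call with $\mathcal B\subseteq\mathcal B^*$, starting from $\mathcal B=\emptyset$. Its chosen candidate has no greater value than the given one. Either its footprint avoids $\mathcal B^*$, or it contains some $C\in\mathcal B^*\setminus\mathcal B$. In the latter case $|\mathcal B|<g$, and we pass to the call with $\mathcal B\cup\{C\}$. This can happen at most $g$ times.

A **limb** at a node $t$ consists of $t$ and the complete subtrees of some of its children. We claim that in any best skeleton, a limb at $t$ with $j$ nodes can be replaced by a member of $\mathcal R_j(X_t)$, leaving a best skeleton.

This is clear for $j=1$. For $j>1$, divide the limb into the complete subtree of one child and the remaining limb at $t$. Replace these in turn by induction. The resulting limb has $j$ nodes and belongs to a best skeleton. By Lemmas 14(b) and 15, it is a candidate for $\mathcal R_j(X_t)$. Let $\mathcal B^*$ be the footprint at $X_t$ of the rest of that skeleton, including the node $t$. By the same lemmas, $|\mathcal B^*|\le g$ and the limb's footprint avoids $\mathcal B^*$. Now $(*)$ and Lemma 14(b) supply the replacement.

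A best skeleton admits no contraction, so it has at most $n+1$ nodes. Applying the claim to the whole skeleton proves the algorithm correct. If no solution exists, the returned skeleton has $c\ge\Omega$ by Lemma 14(a).

Run the algorithm on $(Z_C,Z_C\cup C)$ for all blocks in order of increasing size, storing $\phi(C)$ and a cheapest solution. Then run it on $(Z,V)$ for all $Z\in\mathcal F_L$ and take the cheapest solution. By Theorem 4, this gives an $L$-optimal triangulation if one exists.

There are at most $(n+1)|\mathcal F_L|$ runs, and each builds at most $n|\mathcal F_L|$ lists in step 2. One list takes at most $\sum_{i=0}^g g^i\le(g+1)^g$ calls of keep, which also bounds its size. Each call scans at most $n|\mathcal F_L|(g+1)^{2g}$ candidates. Definition 6 can be checked and evaluated in polynomial time. Finally, $|\mathcal F_L|\le n^k+1$. □

*Proof of Theorem 5.* Apply Lemma 16 with $\delta=1/L$, for which $g=O(L^2\log^2L)$. □

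### A.3 THE LOWER BOUND

*Proof of Theorem 7.* Binary Shuffle Product asks whether a binary word $w_0$ is an interleaving of given words $w_1,\dots,w_m$. Dominating Set with solution size $\kappa$ reduces to it in polynomial time with $m=\kappa+2$ [6, Construction 2.7 and Lemma 2.10]. Dominating Set is W[2]-hard. Under the Exponential Time Hypothesis it has no algorithm with running time $\psi(\kappa)n^{o(\kappa)}$ for computable $\psi$ [8]. It thus suffices to give a polynomial reduction in which $L$ depends only on $m$ and $\log L=O(m)$. We may assume that all words are nonempty and that the length $\ell$ of $w_0$ is the total length of the others.

**Construction.** Put $\alpha_0=7/5$, $\alpha_1=17/12$ and $N=(5\cdot7\cdot17\cdot24)^3$. A letter $e$ has **rate** $\alpha_e$ in $w_1,\dots,w_m$ and rate $2/\alpha_e$ in $w_0$. Each word becomes a chain with four **steps** per letter. A letter of rate $\alpha$ gives steps with **ratios**
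$$\alpha,\ \alpha,\ \alpha,\ 4/\alpha^3.$$
All ratios lie between $1.3$ and $1.5$, so a product of ratios can equal 2 only if it has two factors. The exponents of 7 and 17 show exactly when this happens. One step must come from $w_0$ and one from another word, they must encode the same letter, and both or neither must be fourth steps. Call two such steps **matched**.

A chain with ratios $r_1,\dots,r_q$ has **levels** $\{x_i,y_i\}$ for $0\le i\le q$. For each positive multiple $i\le q$ of four, it also has a stochastic root $s_i$ of cardinality 4. For other $i$, omit $s_i$ and read $|s_i|$ as 1. The vertices $x_q$ and $y_0$ are stochastic roots. For $1\le i\le q$:

- $x_{i-1}$ is deterministic with parents $x_i,s_i$;
- $y_i$ is deterministic with parents $y_{i-1},s_i$.

After $j\in\{0,1,2,3\}$ steps of a letter of rate $\alpha$, the level has $|x_i|=N\alpha^j$ and $|y_i|=N\alpha^{-j}$. At the last level both are $N$. These cardinalities are integers in $[N/3,3N]$. We have $|x_i||y_i|=N^2$ and $|y_{i-1}||s_i||x_i|=N^2r_i$. Thus for $a\le b$,
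$$|y_a|\,|x_b|\prod_{a<i\le b}|s_i|=N^2\prod_{a<i\le b}r_i.\tag{1}$$

We prescribe as cliques each step set $\{x_{i-1},y_{i-1},s_i,x_i,y_i\}$, the union of all first levels, and the union of all last levels. To obtain them by moralization, give each a binary deterministic child. Such a child can be added at no cost to a bag containing its parents, and deleting it from a bag never raises $S$. We may therefore ignore these children.

Let $L=2N^{2m+2}$. We show that an interleaving exists exactly when there is an $L$-bounded decomposition of cost at most $4\ell L$.

**From an interleaving to a decomposition.** An interleaving gives a sequence of $4\ell$ matched pairs. For each pair, form a bag from its two step sets and the current level of every other chain. These bags form a path decomposition, and each has state space $L$.

**From a decomposition to an interleaving.** Take the tree path $X_1,\dots,X_z$ from a bag containing all first levels to a bag containing all last levels. Each $X_j\cap X_{j+1}$ meets every path between these two cliques. Consecutive levels are completely joined, so this intersection contains a whole level of every chain. Hence so does every $X_j$.

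The state space of a bag is the product of contributions from the $m+1$ chains. Fix $X_j$ and a chain. Let $a$ be the least index with $y_a\in X_j$, and let $b$ be the greatest with $x_b\in X_j$. Both vertices are enumerated, and every whole level in $X_j$ has its index in $[a,b]$.

If a third $x$ or $y$ vertex is enumerated, the chain contributes at least $(N/3)^3>2N^2$. Otherwise, start at a whole level and follow parents to $y_a$ and to $x_b$. This shows that $X_j$ contains every $s_i$ with $a<i\le b$, so the contribution is at least the quantity in (1). Every chain thus contributes at least $N^2$, and the bound $L$ excludes the first case.

Say that $X_j$ **spans** the steps $a<i\le b$. Let $\rho_j$ be the product of the ratios of all steps it spans, over all chains. Then $S(X_j)\ge L\rho_j/2$, so $1\le\rho_j\le2$. On this range,
$$S(X_j)\ge L\rho_j/2\ge L\log_2\rho_j,$$
and the second inequality is strict unless $\rho_j=2$.

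In each chain, the intervals $[a,b]$ of consecutive bags intersect. The first contains 0 and the last contains $q$. So every step is spanned, and no step is spanned before all earlier steps of its chain have been spanned by the same or an earlier bag. The product of all ratios is $2^{4\ell}$, so the cost is at least $4\ell L$.

Equality forces each step to be spanned exactly once and each $X_j$ to span a matched pair. The pairs of fourth steps then assign the letters of $w_1,\dots,w_m$ bijectively to equal letters of $w_0$, preserving the order within each word. This is an interleaving. □

### A.4 REMOVING THE BOUND

The next proof adapts the splitting construction of Bellenbaum and Diestel [5], which Korhonen [13] uses to approximate treewidth.

*Proof of Theorem 8.* By Lemma 12, closing the bags of a minimum cost decomposition changes no bag's state space. So suppose that a minimum cost decomposition by flats has a bag $X$ with $M=S(X)>8K^4$. We construct a cheaper decomposition.

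**A balanced separation.** We first find a separation $(A_0,B_0)$ with
$$S(A_0\cap B_0)\le K,\qquad S(X\cap A_0),\ S(X\cap B_0)<\frac M{2K}.\tag{2}$$
Take a $K$-bounded decomposition by flats. The separator of each tree edge has $S\le K$, by Lemma 11(a). If no edge satisfies (2), direct each edge toward a side $A$ with $S(X\cap A)\ge M/(2K)$. Some node has all its edges directed toward it. Let $Z_0$ be its bag, and let $U_1,U_2,\dots$ be the vertex sets of its branches with $Z_0$ removed. Put
$$\mu_i=S(X\cap(Z_0\cup U_i))/S(X\cap Z_0).$$
By Lemma 10, deleting several of the $U_i$ from $X$ divides $M$ by the product of their $\mu_i$. So each $\mu_i\le2K$, while $\prod_i\mu_i=M/S(X\cap Z_0)>8K^3$. Collect branches until their product first exceeds $2K$. That product is at most $4K^2$, so the remaining product also exceeds $2K$. The two groups, each with $Z_0$ added, satisfy (2).

Among the separations with $X\cap A_0\subseteq A$ and $X\cap B_0\subseteq B$, choose one whose separator $Z$ has least state space. By adding $\overline Z$ to both sides, we may assume that $Z$ is a flat.

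**Splitting.** Root the minimum cost decomposition at $X$. Let $V_t$ be the union of the bags in the subtree at $t$, and put $Z_t=Z\cap V_t$. Both are flats by Lemma 11. Take two copies of the tree, with bags
$$X_t^A=(X_t\cap A)\cup Z_t,\qquad X_t^B=(X_t\cap B)\cup Z_t,$$
and join their roots. This is a decomposition of $G$. The root bags are $(X\cap A_0)\cup Z$ and $(X\cap B_0)\cup Z$. By (2) and Lemma 10, each costs less than $M/2$. Now close all bags, using Lemma 12. It remains to show that the two copies of a non-root node $t$ cost at most $S(X_t)$ after contraction.

Let $p$ be the parent of $t$. The tree edge gives a separation $(V_t,V'_t)$ with separator $Y_t=X_t\cap X_p$ and with $X\subseteq V'_t$. Put $Y_t^A=(Y_t\cap A)\cup Z_t$, and define $Y_t^B$ likewise. The set $Y_t^A$ lies in both $X_t^A$ and $X_p^A$. It is the separator of $(A\cap V_t,B\cup V'_t)$.

Let $Z^*$ be the separator of $(A\cup V_t,B\cap V'_t)$. This separation was eligible in the choice of $(A,B)$, so $S(Z^*)\ge S(Z)$. Every separation $(A',B')$ satisfies $S(A'\cap B')=S(A')S(B')/S(V)$. Lemma 10 therefore gives $S(Y_t^A)S(Z^*)\le S(Y_t)S(Z)$. With the symmetric argument for $B$, we obtain
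$$S(Y_t^A),\ S(Y_t^B)\le S(Y_t).\tag{3}$$

Write $\hat S(U)=S(\overline U)$. By Lemma 11(b), $\hat S$ is monotone and satisfies the inequality of Lemma 10. Let $F=\overline{X_t\cup Z_t}$. Then $F\subseteq V_t$, so $F\cap Z=Z_t$. Hence
$$\hat S(X_t^A)\hat S(X_t^B)\le S(F\cap A)S(F\cap B)=S(F)S(Z_t),$$
$$\hat S(Y_t^A)\hat S(Y_t^B)\ge\hat S(Y_t\cup Z_t)S(Z_t).$$
Put $\rho_A=\hat S(X_t^A)/\hat S(Y_t^A)$, and define $\rho_B$ likewise. Dividing gives
$$\rho_A\rho_B\le\frac{\hat S(X_t\cup Z_t)}{\hat S(Y_t\cup Z_t)}\le\frac{S(X_t)}{S(Y_t)}.$$

The network is doubling, so each of $\rho_A,\rho_B$ is either 1 or at least 2. If $\rho_A=1$, then $\overline{X_t^A}=\overline{Y_t^A}\subseteq\overline{X_p^A}$, and we contract that copy. We do the same for $B$. The ratios of the surviving copies sum to at most $\rho_A\rho_B$. By (3), these copies cost at most $S(Y_t)\rho_A\rho_B\le S(X_t)$. The total cost has dropped, a contradiction.

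**The algorithm.** Apply Lemma 16 with $L=2,4,8,\dots$ until it succeeds, at some $L\le2K$. Then apply it once more with the bound $8L^4$. In each run $\tau=0$ and $g=k+1\le n+1$, so the time is $n^{O(\log2K)}$. □

*Proof of Theorem 9.* For $j=1,2,\dots$, put $q=\lceil j/\varepsilon\rceil$ and round each cardinality up to an integer power of $2^{1/q}$. The rounded network has gap $1/q$. Apply Lemma 16 to it with $L=2^{j+1}$. Stop when this returns a triangulation whose unrounded state space is at most $2^j$.

Suppose $2^j\ge\mathrm{OPT}$. Each maximal clique of an optimal triangulation then has at most $j$ enumerated vertices. Rounding multiplies its state space by at most $2^{j/q}\le1+\varepsilon\le2$. This triangulation is therefore $L$-bounded after rounding, and the one returned has state space at most $(1+\varepsilon)\mathrm{OPT}$.

The procedure can stop only when $2^j\ge\mathrm{OPT}$, and it does stop once $2^j\ge2\,\mathrm{OPT}$. Thus $j\le h$ and $g=O(h^4/\varepsilon^2)$ throughout. All costs lie in $\mathbb Z[2^{1/q}]$. A nonzero element of this ring has field norm of absolute value at least 1. Exact comparisons therefore need a number of bits polynomial in $q$ and the length of the coefficients. Lemma 16 now gives the stated time. □
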